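# 1 Lazy Inference With One Precompiled Junction Tree Under Independent Random Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy propagation runs on a junction tree that is compiled before it is known which variables will be observed. We bound how much this loses against triangulating each case optimally, when the observed variables are selected independently at random. For any Bayesian network on $n$ variables, we compile one junction tree from a single sampled observation pattern, drawn with the odds of staying unobserved raised by a factor $1+\varepsilon\le 2$. With high probability, inward lazy propagation on a fresh case forms only potentials over $O(\varepsilon^{-1}(k+1)\log^2 n)$ variables, where $k$ is the treewidth left by the sampled pattern. For fixed elimination orders, the factor $\log^2 n$ is optimal in general, and without the margin $\varepsilon$ the loss can be a power of $n$. In a multiply sectioned Bayesian network, each agent obtains a corresponding guarantee for its private variables without communication.

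## 1.1 Introduction

Lazy propagation [14] is a compromise. A Bayesian network (BN) is triangulated once, off-line, and the simplifications caused by observations are picked up on-line by keeping potentials factorized. Madsen and Jensen measured large savings on randomly selected observations and left their quantification open. Later experiments examined how the savings depend on the tree that is used [13].

The compromise matters more in multiply sectioned Bayesian networks (MSBNs) [17], where triangulation requires cooperation among agents. Xiang and Jensen [19] compile several structures per agent and regard each as a record of good marginalization orders. Xiang and Chen [18] keep one structure per agent. They bound its worst-case cost by that of HUGIN-like inference and anticipate a much lower cost on average.

This raises a basic question. *Can one structure, fixed in advance, capture the savings that observations make possible?* An optimal triangulation of each case achieves the treewidth of the unobserved part of the moral graph, which can be far below the treewidth of the whole graph. Methods that restructure the network for each query continue to be developed [8]. For a fixed structure, we know of no earlier general guarantee beyond the worst-case one.

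We answer the question for observations that are selected independently, with arbitrary and possibly unequal probabilities. No assumption is made on the graph or on the probability tables.

1. One junction tree, compiled from one sampled pattern, has lazy width within a factor $O(\log^2 n)$ of the optimal width for that pattern, on almost all cases. The pattern is sampled with slightly fewer observations than a real case has (Theorem 8).
2. The factor $\log^2 n$ cannot be improved in general by any choice of a fixed elimination order (Theorem 11).
3. The margin in the observation rate cannot be dropped. There are networks in which almost every case has treewidth at most 2, while every fixed order has width $n^{\Omega(1)}$ on almost every case (Theorem 12).
4. The compilation can be performed by each agent of an MSBN alone, for its private variables (Theorem 13).

Several ingredients come from elsewhere. Building a fixed solution around one sample is known from the a priori traveling salesman problem [16]. Recursive separators are used as in [3]. A union bound over short descriptions is the method of sample compression [11]. Comparing two nearby densities is known as sprinkling [2], and bounding the contacts between two random components has a precedent in percolation theory [1]. Our contribution is a compilation in which every intermediate stage has a short description, together with an exchange argument that bounds the potentials formed at such a stage.

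Section 1.2 reviews lazy propagation and defines the observation model. Section 1.3 presents the compilation, and Sections 1.4 and 1.5 prove the upper and lower bounds. Section 1.6 treats agents and further observations.

## 1.2 Overview of Lazy Propagation

### 1.2.1 Compiled Orders

Let $G$ be the moral graph of a BN over $V=\{1,\dots,n\}$, where $n\ge2$. For $K\subseteq V$, let $G[K]$ be the subgraph spanned by $K$, and let $\Gamma(K)$ be the set of vertices outside $K$ that have a neighbor in $K$. Treewidth is denoted by $\mathrm{tw}$, and the empty graph has treewidth 0.

A *case* is specified by the set $U$ of unobserved variables, which we call *open*. Observed variables are instantiated and disappear from the domains of all potentials. Their values play no role below.

**Definition 1** *Let $\pi$ be a linear order of $V$. For $x\in U$, let $K_x$ be the component containing $x$ in the subgraph spanned by the open vertices that are not later than $x$. The* `lazy width` *of $\pi$ on $U$ is*
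$$w(\pi,U)=\max_{x\in U}|\Gamma(K_x)\cap U|,$$
*with $w(\pi,\emptyset)=0$.*

An order defines a junction tree (JT) in the standard way [6]. Each $x$ has the cluster $\{x\}\cup\Gamma(K_x)$, computed with $U=V$. Its parent is the cluster of the earliest vertex of $\Gamma(K_x)$. Each probability table is assigned to the cluster of its earliest variable.

In inward lazy propagation, the cluster of an open $x$ multiplies the potentials that contain $x$, marginalizes out $x$, and passes on the result together with its other potentials. The cluster of an observed variable only passes potentials on. No order is chosen at run time. Clusters may be large, since they are stored as lists of variables and no table over a whole cluster is allocated.

The following proposition collects standard facts in our notation.

**Proposition 2**

*(1) The product formed at an open $x$ has domain $\{x\}\cup(\Gamma(K_x)\cap U)$.*

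*(2) If $K\subseteq U$ is connected and has $t$ open neighbors that are later than every vertex of $K$, then $w(\pi,U)\ge t$. Hence $w(\pi,U)$ is nondecreasing in $U$.*

*(3) $\min_\pi w(\pi,U)=\mathrm{tw}(G[U])$.*

Proof:

By induction, after an initial segment of $\pi$ has been processed, there is one derived potential for each component $K$ of its open vertices, with domain $\Gamma(K)\cap U$. The other potentials are the instantiated tables that meet no such component. Processing $x$ merges $x$ with the components adjacent to it, which gives (1).

For (2), let $x$ be the last vertex of $K$. Then $K\subseteq K_x$, and the $t$ neighbors lie in $\Gamma(K_x)\cap U$. Statement (3) is the characterization of treewidth by elimination orders.

□

Inward propagation yields the probability of the observations. The posterior of a variable follows by repeating it with that variable instantiated to each of its values. By (2), this does not increase the width. All posteriors can also be obtained in one backward sweep over the operations performed [5]. We use these methods in place of outward propagation on the JT.

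### 1.2.2 Random Observations

**Definition 3** *An* `observation model` *assigns a probability $p_v\in[0,1]$ to each variable. A random case $U$ contains each $v$ independently with probability $p_v$.*

*For $\lambda>1$, a $\lambda$-*`rehearsal` *is a random set $R$, independent of $U$, that contains each $v$ independently with a probability $q_v$ satisfying*
$$q_v(1-p_v)\ \ge\ \lambda\,p_v(1-q_v).\tag{1.1}$$
*The rehearsal is* `exact` *if equality holds for every $v$.*

An exact rehearsal multiplies the odds of being open by $\lambda$. It leaves unchanged the variables that are never observed and those that are always observed. Every rehearsal has $q_v\ge p_v$.

The probabilities need not be known. The union of the open sets of two independent past cases has $q_v=1-(1-p_v)^2$, and is a 2-rehearsal.

The usual criterion for triangulation can fail badly in this model. Let $G$ be complete bipartite with sides of sizes $a$ and $4a$, so that $\mathrm{tw}(G)=a$. Let the small side be always open, and let each other vertex be open with probability $(\ln a)/a$. Then $\mathrm{tw}(G[U])=O(\log a)$ with high probability. However, an order with $w(\pi,V)<2a$ must begin with more than $2a$ vertices of the large side. With high probability one of them is open, and then $w(\pi,U)\ge a$.

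## 1.3 Compilation From a Rehearsal

### 1.3.1 Compilation: An Example

The order is built backwards, as a list whose first entry is eliminated last. Vertices of $R$ are listed separators first, and each component is finished before the next one is begun. A vertex outside $R$ is listed when it is first encountered.

Let $G$ be the cycle $1,2,\dots,6$ and let $R=\{1,2,3,5\}$. Vertex 1 leads to the component $\{1,2,3\}$, whose separator 2 is listed first. The neighbors of 2 are then scanned. Vertex 1 is listed, followed by its neighbor 6. Vertex 3 is listed, followed by its neighbor 4. Finally 5 is listed. The list is $2,1,6,3,4,5$, and the compiled order is $5,4,3,6,1,2$.

### 1.3.2 Compilation Algorithms

In the following algorithm, each vertex of $R$ has a *level*, which is assigned beforehand.

**Algorithm 1 (ScanVariables)** *When ScanVariables is called on a set $L$, each $u\in L$ takes a* turn*, in increasing order of $u$. The turn of $u$ is as follows:*

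*(1) If $u$ is already listed, do nothing.*

*(2) Otherwise, if $u\notin R$, append $u$ to the list.*

*(3) Otherwise, let $C$ be the component containing $u$ in the subgraph spanned by the unlisted vertices of $R$. Let the* pivot *$s$ be the smallest vertex of least level in $C$. Append $s$ and call ScanVariables on $\Gamma(\{s\})$.*

**Algorithm 2 (CompileOrder)** *Given $R$, do the following:*

*(1) Compute a tree decomposition of $G[R]$ by any fixed method. Denote its width by $k(R)$.*

*(2) For $i=1,2,\dots$, take each component of the vertices of $R$ that have no level yet. Give level $i$ to at most $k(R)+1$ of its vertices whose removal leaves components of at most half its size.*

*(3) Starting from the empty list, call ScanVariables on $V$. Return the reversed list as $\pi_R$.*

The separators in step (2) are obtained from the bags of the decomposition [3]. Steps (2) and (3) take polynomial time. Step (1) may use an optimal decomposition, a 2-approximation in single-exponential time [10], or an $O(\sqrt{\log \mathrm{tw}})$-approximation in polynomial time [7].

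A pivot is *active* while the call that it started has not returned. Let $d(R)$ be the largest number of pivots that are active at one time. The following proposition describes the recursion.

**Proposition 4**

*(1) A turn that reaches step (3) of ScanVariables lists all of $C$. Every other vertex that it lists is in $\Gamma(C)\setminus R$.*

*(2) $d(R)\le (k(R)+1)\log_2(2n)$.*

Proof:

We prove (1) by induction on $|C|$. Consider the call started by $s$. Each of its turns that lists anything either appends a neighbor of $s$ outside $R$, or treats an unlisted neighbor $u'\in R$. Such a $u'$ lies in $C\setminus\{s\}$. By the induction hypothesis, earlier turns of this call have listed only whole components of $G[C\setminus\{s\}]$ and vertices outside $R$. Hence the turn of $u'$ treats a whole component of $G[C\setminus\{s\}]$. Every such component contains a neighbor of $s$, so all of them are treated.

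For (2), there are at most $\log_2(2n)$ levels. The components belonging to the active pivots are nested. Consider the outermost one whose pivot has level $i$. It is connected and contains no vertex of lower level. It therefore lies within one component handled in round $i$ of step (2), and has at most $k(R)+1$ vertices of level $i$.

□

### 1.3.3 Short Descriptions

**Definition 5** *Let $S,\Omega\subseteq V$. The* `explored set` *$E(R;S,\Omega)$ consists of the vertices $z$ for which $G-S$ has a path from a vertex of $\Omega$ to $z$ with all vertices other than $z$ in $R$. Paths of length zero are allowed.*

Write $E=E(R;S,\Omega)$. This set is found by a search from $\Omega\setminus S$ that continues only through vertices of $R$. The search tests membership in $R$ only for vertices of $E$. This gives two properties:

(E1) Every neighbor of a vertex in $E\cap R$ is in $S\cup E$.

(E2) If $R'\cap E=R\cap E$, then $E(R';S,\Omega)=E$.

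The next proposition shows that every initial segment of the list is determined by an explored set, with parameters from a small family that is fixed in advance.

**Proposition 6** *For each integer $d\ge0$, there is a family $\mathcal D_d$ of at most $(n+1)^{2d+1}$ pairs $(S,\Omega)$ with $|S|\le d$, depending only on $G$ and $d$, with the following property. If $d(R)\le d$, then the vertex set of every initial segment of the list equals $S\cup E(R;S,\Omega)$ for some $(S,\Omega)\in\mathcal D_d$.*

Proof:

For $j\le d$, vertices $s_1,\dots,s_j$ and numbers $t_0,\dots,t_j\in\{0,\dots,n\}$, put into $\mathcal D_d$ the pair
$$S=\{s_1,\dots,s_j\},\qquad \Omega=\{u: u\le t_0\}\ \cup\ \bigcup_{i=1}^{j}\{u\in\Gamma(\{s_i\}): u\le t_i\}.$$
There are at most $\sum_{j\le d}n^j(n+1)^{j+1}\le(n+1)^{2d+1}$ pairs. The empty segment is given by $S=\Omega=\emptyset$.

Consider the moment just after a vertex is appended. If it is a pivot, regard it as active. Otherwise, regard its turn as finished. Let $S$ be the set of active pivots. Let $\Omega$ be the set of vertices that have finished a turn in one of the calls that have not yet returned, including the outermost call. Turns are taken in increasing order, so $(S,\Omega)\in\mathcal D_d$. Write $E=E(R;S,\Omega)$.

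By Proposition 4, a vertex is listed by the end of its turn. Hence all of $\Omega$ is listed. A listed vertex of $R\setminus S$ is a pivot whose call has returned, so all its neighbors are listed. By induction along paths, all of $E$ is listed.

Conversely, let $z\notin S$ be listed. It was appended during a finished turn of some $u\in\Omega$ in a call that has not returned. If $u\notin R$, then $z=u\in E$. Otherwise $z\in C\cup\Gamma(C)$, where $C$ is the component treated in that turn. The set $C$ is connected, contains $u$ and lies in $R$. It is disjoint from $S$, because the turn is finished. Hence $z\in E$.

□

## 1.4 Efficiency of the Compiled Order

The following proposition is the main step. It shows that a component of a fresh case, taken outside an explored set, has few open neighbors inside that set. This holds however large the two sets are.

**Proposition 7** *Let $R$ be a $\lambda$-rehearsal for $U$. Fix $S,\Omega\subseteq V$ and $x\in V$, and write $E=E(R;S,\Omega)$. Let $\mathcal F$ be the event that $x\in U\setminus(S\cup E)$. On $\mathcal F$, let $K$ be the component of $G[U\setminus(S\cup E)]$ containing $x$, and let*
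$$A=\Gamma(K)\cap U\cap E.$$
*Then*
$$\mathbb E\big[\lambda^{|A|}\,\mathbf 1_{\mathcal F}\big]\le 1.$$

Proof:

Let $(R,U)$ be an outcome in $\mathcal F$, and put $D=\Gamma(K)\setminus S$. Since $K$ is a component, each of its open neighbors is in $S\cup E$. Since $K$ is disjoint from $S\cup E$, (E1) shows that none of its neighbors is in $E\cap R$. Thus
$$D\cap U=A,\qquad D\cap E\cap R=\emptyset.\tag{1.2}$$
In particular, $A\subseteq U\setminus R$. Move $A$ from the case to the rehearsal:
$$R^*=R\cup A,\qquad U^*=U\setminus A.$$

We show that $(R,U)$ can be recovered from $(R^*,U^*)$.

First, $K$ is connected and lies in $U^*\setminus S$, while $D\cap U^*=\emptyset$. Hence $K$ is the component of $G[U^*\setminus S]$ containing $x$. This recovers $K$ and $D$.

Next, $R^*\setminus D=R\setminus D$, and by (1.2) this set agrees with $R$ on $E$. By (E2), $E=E(R^*\setminus D;S,\Omega)$. This recovers $E$.

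Finally, (1.2) gives $A=R^*\cap D\cap E$. Hence $R=R^*\setminus A$ and $U=U^*\cup A$ are recovered.

The map is therefore injective on $\mathcal F$. For each $v\in A$, it replaces the factor $(1-q_v)p_v$ in the probability of the outcome by $q_v(1-p_v)$. The other factors are unchanged. By (1.1),
$$\sum_{(R,U)\in\mathcal F}\lambda^{|A|}\Pr(R,U)\ \le\sum_{(R,U)\in\mathcal F}\Pr(R^*,U^*)\ \le\ 1.$$

□

We now bound the lazy width of the compiled order.

**Theorem 8** *Let $G$ be any graph on $n\ge2$ vertices with any observation model, and let $R$ be a $\lambda$-rehearsal for the random case $U$.*

*(1) For every integer $d\ge0$,*
$$\mathbb E\big[\lambda^{w(\pi_R,U)}\,\mathbf 1_{\{d(R)\le d\}}\big]\le\lambda^{d}(n+1)^{2d+2}.$$

*(2) With probability at least $1-1/n$ over $R$ and $U$,*
$$w(\pi_R,U)\ \le\ d(R)+\big(2d(R)+4\big)\log_\lambda(n+1).$$
*For $\lambda=1+\varepsilon$ with $0<\varepsilon\le1$, this bound is $O\big(\varepsilon^{-1}(k(R)+1)\log^2n\big)$, with an absolute constant.*

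Proof:

Suppose that $d(R)\le d$ and $U\ne\emptyset$. Let $x$ attain the maximum in Definition 1. The vertices later than $x$ in $\pi_R$ form an initial segment of the list. By Proposition 6, they are $S\cup E(R;S,\Omega)$ for some $(S,\Omega)\in\mathcal D_d$.

For this triple $(S,\Omega,x)$, the event $\mathcal F$ of Proposition 7 holds and $K=K_x$. Every open neighbor of $K_x$ is in $S$ or in $A$. Hence $w(\pi_R,U)\le d+|A|$. Allowing for $U=\emptyset$, we obtain for every outcome
$$\lambda^{w(\pi_R,U)-d}\,\mathbf 1_{\{d(R)\le d\}}\ \le\ 1+\sum_{(S,\Omega)\in\mathcal D_d}\ \sum_{x\in V}\lambda^{|A(S,\Omega,x)|}\,\mathbf 1_{\mathcal F(S,\Omega,x)}.$$
The range of summation does not depend on $R$ or $U$. By Proposition 7, the expectation of the right side is at most $1+n(n+1)^{2d+1}\le(n+1)^{2d+2}$. This proves (1).

By (1) and Markov's inequality, the probability that $d(R)=d$ and the bound in (2) fails is at most $(n+1)^{-2}$. Summing over $d=0,\dots,n$ proves the bound. The last statement follows from Proposition 4 and $\ln(1+\varepsilon)\ge\varepsilon/2$.

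□

The following corollary removes the randomness from the compiled structure.

**Corollary 9** *Suppose that a $\lambda$-rehearsal satisfies $\mathrm{tw}(G[R])\le k$ with probability at least $1/2$. Let $d=\lfloor (k+1)\log_2(2n)\rfloor$. Then there is one order $\pi$ such that*
$$\mathbb E\big[\lambda^{w(\pi,U)}\big]\le 2\lambda^d(n+1)^{2d+2}.$$

Proof:

Use optimal decompositions in CompileOrder, so that $d(R)\le d$ with probability at least $1/2$. Condition on this event in Theorem 8(1), and fix a value of $R$ that is no worse than the average.

□

In particular, if $\lambda$ is a constant and no variable has more than $\lambda$ values, the *expected* total size of the potentials formed is $n^{O((k+1)\log n)}$.

The corollary also locates the observation rate at which lazy inference becomes efficient. Consider a sequence of networks in which each observable variable is observed with probability $\rho$. Suppose that at a rate $\rho_0\in(0,1)$, at least half of the cases, by probability, have treewidth at most $k$. A case at rate $\rho_0$ is a rehearsal for any fixed rate $\rho\in(\rho_0,1)$, with a constant $\lambda>1$. At rate $\rho$, one order therefore has width $O((k+1)\log^2n)$ with probability at least $1-1/n$. Together with Proposition 2(3), this shows that the threshold rate for polylogarithmic width is the same for one precompiled JT as for optimal triangulation of every case.

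## 1.5 Lower Bounds

We state the bounds for graphs. Any graph is realized by a BN with a binary root for each vertex and an always observed child for each edge. This changes $\log n$ by at most a factor 2.

Below, *with high probability* (whp) means with probability tending to 1, uniformly over all orders. Rehearsals are exact. Standard concentration of binomial variables is used without further comment.

### 1.5.1 The Factor $\log^2 n$

Let $h$ be large and let $m=81^h$, so that $3^h=m^{1/4}$. Let $X$ be a graph on $m$ vertices, with degree bounded by an absolute constant, in which every set of $\alpha m$ vertices has at least $\min(\alpha,1-\alpha)m$ outgoing edges. Such expanders exist [4].

Let $T$ be the complete ternary tree of height $h$. Form a graph $B$ by placing a copy of $X$ at each node of $T$ and joining corresponding vertices in adjacent copies. Its maximum degree is at most an absolute constant $\Delta$. The $m^{5/4}$ vertices in the leaf copies are called *anchors*.

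The following proposition shows that a nearly even split of the anchors cuts many edges. It supplies one of the two logarithmic factors.

**Proposition 10** *Let $W\subseteq V(B)$ contain between $m^{5/4}/2$ and $m^{5/4}/2+\Delta m$ anchors. If $h$ is large enough, at least $mh/20$ edges of $B$ leave $W$.*

Proof:

Let $e$ edges leave $W$. We may assume that $e\le mh$. For a node $z$ of $T$, let $\alpha_z$ be the fraction of its copy that lies in $W$, and let $\mu_z=\min(\alpha_z,1-\alpha_z)$. Then
$$e/m\ \ge\ \sum_z\mu_z+\sum_{zz'\in E(T)}|\alpha_z-\alpha_{z'}|.$$

Round each $\alpha_z$ to a nearest element of $\{0,1\}$. Let $b$ be the number of edges of $T$ whose ends are rounded differently. Each such edge satisfies $1\le|\alpha_z-\alpha_{z'}|+\mu_z+\mu_{z'}$. Since $T$ has maximum degree 4, we get $b\le4e/m$.

Let $L$ be the number of leaves rounded to 1. Then $|L-3^h/2|\le\Delta+h$. The rounded value of a leaf is that of the root plus the changes along its path from the root. Summing over the leaves expresses $L$ as a sum of at most $b+1$ terms $\pm3^{a_i}$.

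Let $h/2<j\le h$. The number $3^h/2$ is at distance $3^j/2$ from the nearest multiple of $3^j$. For large $h$, the number $L$ is therefore at distance at least $3^j/3$ from every multiple of $3^j$. Hence
$$\sum_{i:\,a_i<j}3^{a_i-j}\ \ge\ 1/3.$$
Sum this over the at least $h/2$ values of $j$. Each $i$ contributes at most $1/2$ in total, so $b+1\ge h/3$. Thus $e\ge m(h/3-1)/4\ge mh/20$.

□

The other factor comes from long corridors. Each case leaves a narrow place in every corridor, but its position is not known in advance.

**Theorem 11** *For every fixed $\lambda>1$, there are a constant $c>0$ and a sequence of graphs with $n\to\infty$, with observation models and numbers $k=n^{\Theta(1)}$, such that the following hold.*

*(1) The exact $\lambda$-rehearsal satisfies $\mathrm{tw}(G[R])\le k$ whp.*

*(2) Every order $\pi$ satisfies $w(\pi,U)\ge c\,k\log^2n$ whp.*

Proof:

*Construction.* Put $\ell=2\lceil3\log_2m\rceil$ and $M=\lceil m(1+\lambda)^\ell\rceil$. Subdivide each edge of $B$ by $M$ new vertices to obtain $B'$.

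Replace each vertex of $B'$ by a *block*. A block is a clique consisting of one *spine* vertex with $p=1$ and $\ell$ *optional* vertices with $p=1/2$. Join adjacent blocks completely.

For each ordered pair $(u,v)$ of distinct anchors, add a *connector* $y_{uv}$ with $p=m^{-3/4}$. It is adjacent to the whole block of $u$ and to $y_{vu}$. This defines $G$. We have $m\le n\le m^{O(1)}$, with an exponent that depends on $\lambda$.

*Proof of (1).* The expected number of pairs $\{y_{uv},y_{vu}\}$ contained in $R$ is at most $\lambda^2m/2$. Whp there are at most $\lambda^2m$. Delete one connector from each such pair. This lowers the treewidth by at most $\lambda^2m$, and each remaining connector in $R$ has neighbors in one block only.

A block meets $R$ only in its spine with probability $(1+\lambda)^{-\ell}$. A subdivided edge therefore has no such interior block with probability at most $e^{-m}$. Whp every subdivided edge has one. Choose one on each edge and call its spine a *gate*.

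Give each node of $T$ a bag consisting of the gates of the edges of $B$ that meet its copy. A bag has at most $\Delta m$ gates, and a gate is in one bag or in two adjacent bags.

Each component left after removing the gates consists of blocks arranged in a subdivided star around one vertex of $B$, with connectors attached to the center. It has a tree decomposition with bags of size at most $2\ell+2$, and all its neighbors lie in one bag of $T$. Attach this decomposition there, adding that bag to each of its bags. Hence whp
$$\mathrm{tw}(G[R])\ \le\ k:=\lceil\lambda^2m\rceil+\Delta m+2\ell+2=O(m).$$

*Proof of (2).* Fix $\pi$. Given an initial segment of $\pi$, call its vertices *early* and all others *late*. A block is *passed* if its spine is early or at least $\ell/2$ of its optional vertices are early. A component of the passed blocks in $B'$ is *big* if it contains at least $m$ anchors.

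Extend the initial segment one vertex at a time. Each step passes at most one new block, and so adds at most $\Delta(m-1)+1\le\Delta m$ anchors to the big components. Stop as soon as they contain at least $m^{5/4}/2$ anchors. This segment depends only on $\pi$. There are at most $m^{1/4}$ big components, and their union satisfies the hypothesis of Proposition 10 when restricted to $V(B)$.

A block with an early spine always has an early open vertex. A passed block with a late spine has one with probability at least $1-2^{-\ell/2}\ge1-m^{-3}$. We distinguish three cases and apply Proposition 2(2) in each.

*Case 1: some big component has more than $m^2$ blocks with late spines.* Choose a connected set of its blocks containing exactly $m^2$ such blocks. Whp every chosen block has an early open vertex. These vertices form a connected set with $m^2$ late open neighbors, so $w(\pi,U)\ge m^2$.

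Outside Case 1, the big components have at most $m^{9/4}$ blocks with late spines. Whp each of their blocks then has an early open vertex. Each big component thus yields a connected set of early open vertices that meets all its blocks.

*Case 2: Case 1 fails, and some big component has at least $m^2/4$ late connectors attached to its anchors.* Whp at least $m^{5/4}/8$ of them are open, so $w(\pi,U)\ge m^{5/4}/8$.

*Case 3: both cases fail.* Between any two big components, there are at least $m^2/2$ pairs of anchors whose two connectors are both early. The probability that none of these pairs has both connectors open is at most $e^{-\sqrt m/2}$. Whp all big components are therefore joined into one connected set $K$ of early open vertices.

By Proposition 10, at least $mh/20$ subdivided edges have exactly one end in the union of the big components. Each contains a block that is adjacent to this union and is not passed. A block lies on at most $\Delta$ subdivided edges, so there are at least $mh/(20\Delta)$ such blocks. Each has more than $\ell/2$ late optional vertices, all adjacent to $K$. Whp at least a third of all these vertices are open. Hence
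$$w(\pi,U)\ \ge\ \frac{mh\ell}{120\Delta}.$$

In every case, the width is $\Omega(m\log^2m)=\Omega(k\log^2n)$.

□

### 1.5.2 The Margin in the Observation Rate

We use two known results.

The first concerns the random graph on $M$ vertices with edge probability $(1-\gamma)/M$, where $0<\gamma\to0$ and $\gamma^3M\to\infty$. Whp each component has at most one cycle, and the largest component has $\Theta(\gamma^{-2}\log(\gamma^3M))$ vertices ([12]; see also Chapter 5 of [9]).

The second is the bounded differences inequality [15]. If a function $f$ of $N$ independent variables changes by at most $\beta$ when one variable changes, then $\Pr(f>\mathbb Ef+\eta)\le\exp(-2\eta^2/(N\beta^2))$.

The following theorem shows that the dependence on $\varepsilon$ in Theorem 8 is needed even at treewidth 2.

**Theorem 12** *There is a constant $c>0$ with the following property. Let $n=m^5$ with $m\to\infty$, and let $\varepsilon\to0$ with $\varepsilon\ge m^{-1/4}$. There are graphs on $n$ vertices, with $p_v=m/n$ for all $v$, such that the following hold.*

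*(1) The exact $(1+\varepsilon)$-rehearsal satisfies $\mathrm{tw}(G[R])\le2$ whp.*

*(2) Every order $\pi$ satisfies $w(\pi,U)\ge c\,\varepsilon^{-1}\log n$ whp.*

*In particular, there are graphs for which $\mathrm{tw}(G[U])\le2$ whp, while every order has $w(\pi,U)\ge n^{1/20}$ whp.*

Proof:

Choose $G$ at random, with edge probability $a=(1-2\varepsilon)/m$. Whp $|R|=(1+\varepsilon+o(\varepsilon))m$. Given $R$, the graph $G[R]$ is then a random graph with $\gamma=(1+o(1))\varepsilon$, and whp its treewidth is at most 2. By Markov's inequality, $G$ has property (1) with probability $1-o(1)$.

Fix an order $\pi$, and let $L$ be its last $\lceil\varepsilon n\rceil$ vertices. Whp
$$|U\cap L|=(1+o(1))\varepsilon m,\qquad |U\setminus L|=(1-\varepsilon+o(\varepsilon))m.$$
Then $G[U\setminus L]$ is a random graph with $\gamma=(3+o(1))\varepsilon$. Whp it has a component $K$ with $\Omega(\varepsilon^{-2}\log m)$ vertices.

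Each vertex of $U\cap L$ is adjacent to $K$ independently, with probability $1-(1-a)^{|K|}\ge a|K|/2$. Hence whp $K$ has $\Omega(\varepsilon^{-1}\log m)$ neighbors in $U\cap L$. By Proposition 2(2), for a suitable $c$, the function
$$f_\pi(G)=\Pr_U\big(w(\pi,U)<c\,\varepsilon^{-1}\log n\big)$$
has expectation $o(1)$. This expectation is the same for all $\pi$.

Changing one edge of $G$ matters only when both its ends are open. It therefore changes $f_\pi$ by at most $m^{-8}$. There are at most $m^{10}/2$ possible edges, so
$$\Pr\big(f_\pi>\mathbb Ef_\pi+m^{-1/4}\big)\le\exp(-4m^{11/2}).$$
There are $n!\le\exp(5m^5\ln m)$ orders. Hence, with probability $1-o(1)$, the graph $G$ has property (2) for all orders at once.

For the last statement, take $\varepsilon=m^{-1/4}=n^{-1/20}$. Since $p_v\le q_v$, the treewidth bound for $R$ also holds for $U$.

□

## 1.6 Agents and Further Observations

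### 1.6.1 Local Compilation in an MSBN

Consider one agent of an MSBN, with local moral graph $G$. Let $I$ be the union of its d-sepsets, and let $P$ be the set of its private variables. Every table that mentions a variable of $P$ belongs to this agent.

Given an order of $P$, the agent forms a single local JT by eliminating $P$ in that order and making $I$ the root cluster. Every d-sepset lies in the root. Each hyperlink can therefore use one linkage, hosted by the root, which carries a factorized message. Inward propagation to the root prepares the potentials needed for all outgoing messages.

Let $w_P(\pi,U)$ be the maximum in Definition 1 taken over $x\in U\cap P$, with $I$ placed after $P$. Let $\kappa(U)$ be its minimum over all orders of $P$. This is the width that the agent would obtain by ordering its private variables optimally for each case.

The following theorem shows that the agent can approach this width with one structure, compiled without communication.

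**Theorem 13** *Let $n=|P|\ge2$ and $0<\varepsilon\le1$. Let $R$ be a $(1+\varepsilon)$-rehearsal over the agent's subdomain, and suppose that $\kappa(R)\le k$ with probability at least $1-\delta$. Let $\pi$ be obtained by CompileOrder from $G[P]$ and $R\cap P$, with an optimal decomposition. Then, with probability at least $1-2\delta-1/n$,*
$$w_P(\pi,U)=O\big(\varepsilon^{-1}(k+1)\log^2n\big).$$
*For every case, the potentials that reach the root are the same as under any other order of $P$.*

Proof:

Let $b(U)$ be the largest number of open neighbors of a component of $G[U\cap P]$. These neighbors lie in $I$. By Proposition 2,
$$\kappa(U)\ge b(U),\qquad \kappa(U)\ge\mathrm{tw}(G[U\cap P]).$$
The function $b$ is nondecreasing and $p_v\le q_v$. Hence $\Pr(b(U)>k)\le\Pr(b(R)>k)\le\delta$. Also, $\mathrm{tw}(G[R\cap P])\le k$ with probability at least $1-\delta$.

For a private $x$, the set $K_x$ lies within a component of $G[U\cap P]$, so it has at most $b(U)$ open neighbors in $I$. Its open neighbors in $P$ are bounded by Theorem 8 applied to $G[P]$. This proves the bound.

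For each component $K$ of $G[U\cap P]$, the root receives the product of the instantiated tables that meet $K$, marginalized over $K$. The remaining tables reach it unchanged. Neither depends on the order.

□

All computation over shared variables, including every message between agents, is thus unaffected. The theorem does not optimize that part of the computation.

### 1.6.2 Entering Further Observations

By Proposition 2(2), the bounds remain valid after any further observations are entered. These may be chosen adaptively or adversarially. An agent can therefore enter later local observations, and delayed observations on public variables, without recompiling.

Theorem 8 also applies to leaf variables that are reported independently and are dropped as barren when unreported. Replace such a leaf by an auxiliary variable whose values are the configurations of its parents. Join it to each parent by a consistency potential, and let it carry the likelihood of the report. Declare it open exactly when the leaf is reported, and discard it with its potentials otherwise. The resulting graph has an observation model in the sense of Definition 3, and widths then count auxiliary variables as well.

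## 1.7 Remarks

For independently selected observations and any fixed margin $\lambda>1$, the worst-case price of fixing the elimination order in advance is a factor $\Theta(\log^2 n)$ in width. One sampled pattern, or two past cases when $\lambda=2$, suffices to attain it. The results concern graphs only. They therefore apply equally to Gaussian networks and to sparse Cholesky factorization of random principal submatrices, where the cost of a step is polynomial in the width.

The results measure the cost of avoiding on-line triangulation. They do not give a faster centralized algorithm than triangulating each case by [10]. The lower bounds concern fixed orders, and do not apply to schemes that order the variables of large clusters at run time. The treewidth used for comparison accounts for instantiation and, by Section 1.6.2, for barren leaves. It does not account for the removal of other barren variables.

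Two questions remain. For constant $k$ and a fixed margin, our bound on width is $O(\log^2 n)$, and we do not know whether $O(\log n)$, and hence polynomial time, is always attainable. We also do not know whether Theorem 8 extends to shared variables when the order must respect the whole hypertree.
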